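\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\title{Screening and ranking in sublinear time:\\
the reading cost of Gaussian change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear time is usually taken as the goal for multiple change-point detection. We ask how many of the $n$ entries of a stored Gaussian sequence with known variance have to be read at all. Suppose that there are at most $J$ change-points, with spacing at least $L$ and energy at least $S^2$, and that their bandwidths range over $K$ octaves. All of them are to be counted and located, with error probability $\alpha\to0$. Let $2\le J\le n/L\to\infty$, and let $S^2$ exceed the detection boundary $2\log(n/L)$ by any fixed factor. We show that $o(n)$ reads suffice if and only if $L\to\infty$ and $\log(J/\alpha)=o(S^2)$. In that case the minimax expected number of reads has order $n/L+n\Lambda/S^2$, where
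\[
\Lambda=\Bigl(\sqrt{2\log K}+\sqrt{2\log\{(J+1)/\alpha\}}\Bigr)^2 .
\]
It equals $(1+o(1))n\Lambda/S^2$ when this term dominates and the change-points are few or sparse. The upper bound is attained by a screening and ranking algorithm that is not given $J$ and runs in time proportional to what it reads. The lower bound holds for all adaptive randomized algorithms. For fixed $J$, slowly vanishing $\alpha$, spacing at least $\log n$, unknown bandwidths and energy $c\log n$ with $c>2$, the exact cost is $(2/c+o(1))\,n\log\log n/\log n$. A subsample chosen in advance needs $(2/c-o(1))n$ entries.
\end{abstract}

\section{Introduction}

Consider the normal mean model
\begin{equation}\label{model}
Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. We assume that $\sigma$ is known and rescale so that $\sigma=1$. The vector $\mu$ is piecewise constant, and $\tau$ is called a change-point when $\mu_\tau\ne\mu_{\tau+1}$. We wish to recover the number and the locations of the change-points. The data are stored in an array, and an algorithm pays for each entry that it inspects. This paper is about the smallest possible bill.

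\subsection{Background}

Model \eqref{model} is a standard description of DNA copy number data, where the sequence is very long and the changes are few. Braun, Braun and M\"uller (2000) asked for segmentation algorithms of complexity $O(n)$. Niu and Zhang (2012) answered with the Screening and Ranking algorithm (SaRa). It computes a local difference of averages at every position and ranks the local maximizers; see also Hao, Niu and Zhang (2013). Their criterion of success is \emph{sure coverage}: with probability tending to one, the estimated number of change-points is correct and each estimate is near its target. Since the right bandwidth is rarely known, they also proposed a multi-bandwidth SaRa.

The principle behind the SaRa is that most of the data are irrelevant to any one change-point. The algorithm nevertheless reads every entry. This may seem unavoidable when the signal is barely detectable, because discarding a fixed fraction of the data then makes it undetectable. Three questions arise. Is $O(n)$ optimal near the detection boundary? If not, what is the true cost? And is there an intrinsic computational price for not knowing the bandwidth?

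\subsection{Existing fast methods}

The statistical limits of model \eqref{model} are well understood. The difficulty of a change-point is measured by its \emph{energy}, the noncentrality of the two-sample test between its adjacent segments [Verzelen et al.\ (2023)]. A segment of length $L$ at an unknown place is detectable only if this energy is at least $(2-o(1))\log(n/L)$ [Arias-Castro, Donoho and Huo (2005), Chan and Walther (2013)]. Seeded binary segmentation [Kov\'acs et al.\ (2023)] and the multiscale procedures of Verzelen et al.\ (2023) and Pilliat, Carpentier and Verzelen (2023) reach the detection boundary up to constants in nearly linear time. Jang and Walther (2024) obtain sharp detection constants from a sparse family of local tests. All these methods read the whole sequence.

Three lines of work aim below linear cost. Optimistic search [Kov\'acs et al.\ (2024)] reduces the number of evaluations of a gain function. Each evaluation involves sums over long intervals, so it addresses a different cost from ours.

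Intelligent sampling [Lu, Banerjee and Michailidis (2017)] finds the change-points from a regular subsample and then refines them locally. It is sublinear for strong signals. Theorem~\ref{thm:lower}(b) shows that a subsample chosen in advance must have size of order $n$ if it is to give sure coverage at energies of order $\log(n/L)$.

In sequential design and bandit models, a location may be queried repeatedly with fresh noise [Lan, Banerjee and Michailidis (2009), Lazzaro and Pike-Burke (2025)]. The closest work to ours is that of Graf and Thuot (2026), who give upper and lower bounds on the rates for several change-points. Their energy-based detection complexity is the counterpart of our factor $n/S^2$. With repeated queries every jump is eventually detectable, so there is no detection boundary in that model.

We also build on adaptive sensing of sparse vectors. There, repeated thinning replaces the logarithm of the dimension by the logarithm of the sparsity [Haupt, Castro and Nowak (2011), Malloy and Nowak (2014), Castro (2014)]. Castro and T\'anczos (2015) treat supports made of intervals of a given length. The term $\log(J/\alpha)$ below is an instance of this phenomenon.

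\subsection{An approach via partial reading}

We screen a thin subsample at all bandwidths, and read more only where a local statistic stays large. The following calculation indicates the cost. If a fraction $\rho$ of the entries is read, a change-point of energy $S^2$ gives a standardized statistic with mean $S\sqrt\rho$. To lose none of $J$ change-points, the threshold must lie $\sqrt{2\log(J/\alpha)}$ below this mean. False alarms are harmless, provided that they cover a small part of the sequence. Each position is examined at $K$ bandwidths, so a threshold of $\sqrt{2\log K}$ is enough, in place of the usual $\sqrt{2\log n}$. This suggests
\begin{equation}\label{heuristic}
S\sqrt\rho\approx\sqrt{2\log K}+\sqrt{2\log(J/\alpha)} .
\end{equation}

We prove that \eqref{heuristic} is the right answer, above the detection boundary and throughout the range where sublinear reading is possible. It gives the order of the cost, apart from an unavoidable term $n/L$. It also gives the leading constant when $n/L$ is negligible and the change-points are few or sparse, in the sense of \eqref{extra}.

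To our knowledge, three features are new. The first is sure coverage in sublinear time arbitrarily close to the sharp detection boundary. The second is the exact constant. The third is the term $\log K$, which shows that no adaptive strategy can avoid paying for an unknown bandwidth.

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{The sublinear screening and ranking algorithm}\label{sec:alg}

\subsection{The model and the cost}

Intervals $(s,t]$ are sets of integers. A change-point $\tau$ is \emph{inside} $(s,t]$ if $s<\tau<t$. Let $\tau_1<\dots<\tau_{J(\mu)}$ be the change-points of $\mu$, and put $\tau_0=0$ and $\tau_{J(\mu)+1}=n$. The segment lengths, jumps and energies are
\[
\ell_j=\tau_j-\tau_{j-1},\qquad
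\delta_j=\mu_{\tau_j+1}-\mu_{\tau_j},\qquad
S_j^2=\delta_j^2\,\frac{\ell_j\ell_{j+1}}{\ell_j+\ell_{j+1}} .
\]
Fix integers $1\le L\le H\le n$ and a number $S>0$. We call $\tau_j$ a \emph{target} if
\[
\min(\ell_j,\ell_{j+1})\ge L,\qquad S_j^2\ge S^2,\qquad \delta_j^2H\ge S^2 .
\]
The \emph{bandwidth} of a target is $h_j=\max(L,S^2/\delta_j^2)$. Since $S_j^2\le\delta_j^2\min(\ell_j,\ell_{j+1})$,
\begin{equation}\label{hj}
L\le h_j\le\min(H,\ell_j,\ell_{j+1}).
\end{equation}
Thus $H=L$ means that the bandwidth is known, whereas for $H=n$ the third condition is void. Let $\cM=\cM(J,L,H,S)$ be the set of $\mu$ with at most $J$ change-points, all of them targets. There is no known baseline level and no upper bound on the jumps. Define
\[
K=1+\log_2(H/L),\qquad
\Lambda=\Bigl(\sqrt{2\log K}+\sqrt{2\log\{(J+1)/\alpha\}}\Bigr)^2 .
\]

An algorithm reads entries one at a time. Each choice may depend on the values already seen and on independent randomization. It stops after reading $Q$ distinct entries and reports $\hat\tau_1<\dots<\hat\tau_{\hat J}$.

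\begin{definition}
The output has \emph{sure coverage} for $\mu$ if $\hat J=J(\mu)$ and $|\hat\tau_j-\tau_j|<\frac12\min(\ell_j,\ell_{j+1})$ for all $j$. An algorithm is \emph{$\alpha$-correct} if this holds with probability at least $1-\alpha$ for each $\mu\in\cM$. The \emph{reading cost} is
\[
Q^*=\inf\ \sup_{\mu\in\cM}\bE_\mu Q ,
\]
where the infimum is over all $\alpha$-correct algorithms, and is $\infty$ if there is none.
\end{definition}

\subsection{Thinned diagnostic functions}

The algorithm receives $n,L,H,S,\alpha$ and a large integer $M\le L$ that controls its accuracy. Put
\[
q=\lfloor L/M\rfloor,\qquad S_0=(1-5/M)S .
\]
The \emph{cells} are the intervals $((i-1)q,iq]$ contained in $(0,n]$. To read a cell \emph{at depth} $d\le q$ is to read its first $d$ entries. The \emph{scales} are the numbers $u=2^kq\le H/M$ with $k\ge0$. Since $q\ge L/(2M)$, there are at most $2K$ scales.

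A \emph{window} is a quadruple $w=(u,x,a,b)$. Here $u$ is a scale, the center $x$ is a multiple of $u$, and $a,b\in\{2,\dots,2M^2\}$. Its \emph{support} $(x-au,x+bu]$ must lie in $(0,n]$. Its \emph{core} is $(x-2u,x+2u]$, which is the support of $w^\circ=(u,x,2,2)$.

Read the support at depth $d$. Let $\bar Y_-$ and $\bar Y_+$ be the averages of the entries so obtained in $(x-au,x]$ and $(x,x+bu]$. The diagnostic function is
\[
D_d(w)=\sqrt{\frac dq\cdot\frac{uab}{a+b}}\;(\bar Y_+-\bar Y_-).
\]
It is normal with variance one. Its mean is zero if no change-point is inside the support, and we then call $w$ a \emph{null} window. For $d=q$ and $a=b$ this is the standardized SaRa statistic. Unequal arms on a sparse grid, as in Jang and Walther (2024), capture nearly the full energy of a target.

For each scale $u$, round $M^4qS_0^{-2}\log\{en/(\alpha u)\}$ up to an element of $\{1,2,4,\dots\}$. Let $d(u)$ be the minimum of the result and $q$, and put $y(u)=S_0\sqrt{d(u)/q}$. A window of scale $u$ is \emph{significant} if
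\begin{equation}\label{signif}
|D_{d(u)}(w)|\ge(1-1/M)\,y(u)
\quad\text{and}\quad
|D_{d(u)}(w^\circ)|\ge y(u)/M .
\end{equation}
The first test indicates a change in the support, and the second places it in the core.

\subsection{Screening and ranking}

A \emph{sweep} uses a guess $m\in\{1,2,4,\dots\}$ for the number of change-points. Set
\[
s=\sqrt{2\log(32m/\alpha)},\qquad
\lambda=\sqrt{2\log K}+M+s/M,\qquad
d_0=\lceil q(\lambda+s)^2/S_0^2\rceil .
\]
\begin{description}
\item[Screening.] For each window $w$, of scale $u$ say, go through $r=0,1,\dots$ as long as $2^rd_0<d(u)$. Discard $w$ as soon as $|D_{2^rd_0}(w)|<2^{r/2}\lambda$.
\item[Verification.] Apply \eqref{signif} to the windows that were not discarded.
\item[Ranking.] List the cores of the surviving significant windows by increasing scale. Keep a core if it is disjoint from those already kept.
\end{description}
Giving priority to narrow intervals follows Baranowski, Chen and Fryzlewicz (2019) and Pilliat, Carpentier and Verzelen (2023).

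The \emph{sublinear SaRa} makes two sweeps. The first uses $m=1$ and keeps $N_1$ cores, say. The second uses the least $m\in\{1,2,4,\dots\}$ with $m\ge2N_1$. The cores kept by the second sweep are reported, and their centers are the estimates $\hat\tau_j$.

\subsection{Computational complexity}\label{sec:time}

We count arithmetic operations, comparisons and array accesses at unit cost. In a sweep, process the depths in increasing order, and let $n_d$ be the number of cells requested at depth $d$. Each depth is of the form $2^rd_0$, or is a power of two, or equals $q$. The depths requested of one cell therefore add up to at most five times the largest of them. Hence $\sum_d d\,n_d\le5Q$.

The intervals $((i-1)u,iu]$ form a binary forest whose leaves are the cells. Compute their sums at depth $d$ recursively when needed, and store them. At most $2n_d$ nodes are involved. Associate the window $(u,x,a,b)$ with the node $(x,x+u]$. Each node has at most $4M^4$ windows, and each window takes $O(M^2)$ operations.

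The ranking goes up the forest one scale at a time, marking the nodes that meet a kept core. It takes $O(M^4n/q)$ operations, and $Q\ge\lfloor n/q\rfloor$ because every cell is read. Altogether the algorithm uses $O(M^6Q)$ operations.

\section{Sure coverage and optimality}\label{sec:main}

The first theorem is nonasymptotic. It allows change-points that are too weak or too close together to be targets. Put $\gamma=\min\{1,(J+1)H/n\}$.

\begin{theorem}\label{thm:upper}
For each $\eta\in(0,1)$ there are an integer $M\ge4/\eta$ and a constant $C_\eta$ with the following property. Let $M\le L\le H\le n$, $J\ge0$ and $0<\alpha\le1/2$, and suppose that
\begin{equation}\label{cond}
S^2\ge(2+\eta)\log(n/L)+C_\eta\log\{(J+1)/\alpha\}.
\end{equation}
Then, for every $\mu$ with at most $J$ change-points, the sublinear SaRa satisfies the following.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, every reported core has a change-point inside, and every target $\tau_j$ is the only change-point inside some reported core of scale at most $h_j/M$. In particular the algorithm is $\alpha$-correct on $\cM$, with $|\hat\tau_j-\tau_j|<\eta h_j/2$.
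\item[(b)] The expected number of entries read satisfies
\begin{equation}\label{upper}
\bE_\mu Q\le(1+\eta)\frac{n\Lambda}{S^2}
+C_\eta\Bigl\{\frac nL+\frac n{S^2}\Bigl(1+\gamma\log\frac{J+1}\alpha\Bigr)\Bigr\}.
\end{equation}
\item[(c)] The number of operations is at most $C_\eta Q$.
\end{enumerate}
\end{theorem}

In the next two theorems all parameters may depend on $n$, subject to
\begin{equation}\label{regime}
n/L\to\infty,\qquad \alpha\to0,\qquad 2\le J\le n/L .
\end{equation}
The bound $J\le n/L$ loses nothing, since no member of $\cM$ has more change-points than that.

\begin{theorem}\label{thm:lower}
Assume \eqref{regime}.
\begin{enumerate}
\item[(a)] $Q^*\ge(1-o(1))\max\{n/L,\ n\Lambda/S^2\}$.
\item[(b)] Suppose that an $\alpha$-correct algorithm reads a set of at most $Q_0$ positions, chosen independently of the data. Then $Q_0\ge(2-o(1))\,n\log(n/L)/S^2$.
\end{enumerate}
\end{theorem}

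Taking $Q_0=n$ in (b) recovers the known fact that no method is $\alpha$-correct unless $S^2\ge(2-o(1))\log(n/L)$. So the constant 2 in \eqref{cond} and in the next theorem cannot be lowered.

\begin{theorem}\label{thm:exact}
Assume \eqref{regime} and $\liminf S^2/\log(n/L)>2$. Then $Q^*=o(n)$ if and only if
\begin{equation}\label{sublinear}
L\to\infty\quad\text{and}\quad\log(J/\alpha)=o(S^2).
\end{equation}
Under \eqref{sublinear},
\[
Q^*\asymp\frac nL+\frac{n\Lambda}{S^2},
\]
and the minimax expected running time has the same order. Suppose in addition that
\begin{equation}\label{extra}
S^2=o(L\Lambda),\quad\text{and either}\quad JH=o(n)\quad\text{or}\quad\log(J/\alpha)=o(\log K).
\end{equation}
Then
\[
Q^*=(1+o(1))\,\frac n{S^2}\Bigl(\sqrt{2\log K}+\sqrt{2\log\{(J+1)/\alpha\}}\Bigr)^2 .
\]
\end{theorem}

\begin{remark}
The algorithm is not given $J$, so \eqref{upper} holds with the actual number of change-points. The lower bound allows the algorithm to know the bound $J$. Under the conditions of Theorem~\ref{thm:exact}, including \eqref{extra}, ignorance of $J$ is therefore free to first order. Ignorance of the bandwidth is paid for through $K$.
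\end{remark}

\begin{remark}
The term $\log K$ has a different source from the iterated logarithm in sequential testing with an unknown effect size [Farrell (1964)]. Here the energy to be detected is given, and any single interval can be cleared cheaply on average. The difficulty is that each position lies in many nested intervals. By chance, one of them resembles a signal until it has been read densely. For $J=2$ the proof shows that this cost is incurred when the true mean is constant.
\end{remark}

\begin{remark}
The proofs of Theorem~\ref{thm:upper} and of Proposition~\ref{prop:loc} use only that the errors are independent and satisfy $\bE e^{t\varepsilon_i}\le e^{t^2/2}$ for all $t$.
\end{remark}

A standard local refit gives the usual localization rate $\delta_j^{-2}$. For a reported core $(x-2u,x+2u]$, read all of $(x-4u,x+4u]$; the refit is skipped if this interval leaves $(0,n]$. Let $\hat\mu_-$ and $\hat\mu_+$ be the averages over the flanks $(x-4u,x-2u]$ and $(x+2u,x+4u]$. Replace $x$ by a minimizer $\tilde\tau$, over $x-2u\le t\le x+2u$, of
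\[
\sum_{x-2u<i\le t}(Y_i-\hat\mu_-)^2+\sum_{t<i\le x+2u}(Y_i-\hat\mu_+)^2 .
\]

\begin{proposition}\label{prop:loc}
In the setting of Theorem~\ref{thm:upper}, let $\Omega$ be the event in (a). The refit adds at most $(J+1)H$ to the expected number of reads. There is an absolute constant $C$ such that, for every target $\tau_j$ and every $z>0$,
\[
\bP\bigl(\Omega\cap\{\delta_j^2|\tilde\tau_j-\tau_j|\ge z\}\bigr)\le Ce^{-z/64},
\]
where $\tilde\tau_j$ is the refit of the core that has $\tau_j$ inside.
\end{proposition}

The refit is thus free to first order when $JH=o(n\Lambda/S^2)$.

\section{Examples}\label{sec:ex}

In this section $\alpha\to0$ with $\log(1/\alpha)=o(\log\log n)$, and $J\ge2$.

\subsection{Signals near the detection boundary}

Let $S^2=c\log n$ with fixed $c>2$, and let $L=\lceil\log n\rceil$. Table~\ref{tab} follows from Theorem~\ref{thm:exact}. In each of its rows, a subsample chosen in advance must contain a fraction at least $2/c-o(1)$ of the data. For $c$ close to 2 such a subsample is almost the whole sequence, while the adaptive algorithm reads almost none of it.

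\begin{table}[ht]
\centering
\caption{The fraction $Q^*/n$ that must be read, up to a factor $1+o(1)$}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Largest bandwidth $H$ & Number of change-points $J$ & $Q^*/n$\\
\hline
$L$ & fixed & $(2/c)\log(1/\alpha)/\log n$\\
$n$ & fixed & $(2/c)\log\log n/\log n$\\
$\lfloor\sqrt n\rfloor$ & $\lfloor(\log n)^r\rfloor$, $r>0$ fixed & $(2/c)(1+\sqrt r)^2\log\log n/\log n$\\
$\lfloor\sqrt n\rfloor$ & $\lfloor\exp\sqrt{\log n}\rfloor$ & $(2/c)/\sqrt{\log n}$\\
\hline
\end{tabular}
\end{table}

\subsection{The setting of Niu and Zhang (2012)}

Their assumption is that all jumps are at least $\delta$ in size and all spacings are at least $L$, with $\delta^2L>32\log n$. Such signals belong to $\cM(J,L,L,S)$ with $S^2=\delta^2L/2$. Suppose that $\delta$ is bounded and $\log J=o(\log n)$. Given $\delta$ and $L$, Theorem~\ref{thm:upper} yields sure coverage, with errors below $L/2$, in expected time
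\[
O\Bigl(\frac{n\log(J/\alpha)}{\delta^2L}\Bigr)=o(n).
\]

\subsection{Strong signals}

Let $S^2=L=\lfloor n^r\rfloor$ with $0<r<1$, let $H=n$, and let $J$ be fixed. Then $Q^*=(2+o(1))n^{1-r}\log\log n$. A subsample chosen in advance needs at least $(2-o(1))(1-r)n^{1-r}\log n$ entries.

\section{Discussion}\label{sec:disc}

Locality saves more than repeated computation. Under the conditions of Theorem~\ref{thm:exact} and \eqref{sublinear}, almost all of the sequence need never be inspected, even for energies within any fixed factor of the detection boundary. Under \eqref{extra}, multi-bandwidth screening of a thinned sequence is optimal to first order among all algorithms.

The results have limits. We have not determined the leading constant when \eqref{extra} fails. The variance is assumed known. The constant $C_\eta$ is large, because the windows were chosen to keep the proof short, and we make no claim about performance at present sample sizes. Finally, the model charges for single entries. It describes data that are costly to retrieve or to measure, and does not cover data whose cumulative sums are already stored.

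\appendix
\section{Proofs of the upper bounds}

Throughout, $C$ denotes an absolute constant that may change from line to line. We first take $M\ge32$ large in terms of $\eta$, and then $C_\eta$ large in terms of $M$.

Two counts will be used repeatedly. There are at most $4M^4n/u$ windows of scale $u$. At each scale, at most $16M^6$ supports contain a given cell, and at most $16M^6$ have a given change-point inside.

\begin{lemma}\label{lem:window}
For each target $\tau_j$ there is a nonrandom window $w_j$, of scale $u_j\le h_j/M$, that has $\tau_j$ inside its core and satisfies, for all $1\le d\le q$,
\[
|\bE D_d(w_j)|\ge S_0\sqrt{d/q},\qquad
|\bE D_d(w_j^\circ)|\ge(2/M)S_0\sqrt{d/q}.
\]
\end{lemma}

\begin{proof}
By \eqref{hj} there is a scale $u$ with $h_j/(2M)<u\le h_j/M$. Let $x$ be the multiple of $u$ with $x\le\tau_j<x+u$, and put
\[
a=\min(\lfloor\ell_j/u\rfloor-1,\,2M^2),\qquad
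b=\min(\lfloor\ell_{j+1}/u\rfloor-1,\,2M^2).
\]
Then $a,b\ge M-1$, and the support lies in $(\tau_{j-1},\tau_{j+1}]$. The mean equals $\mu_{\tau_j}$ on the left arm and $\mu_{\tau_j+1}$ on $(x+u,x+bu]$. On $(x,x+u]$ it takes only these two values. Hence $|\bE(\bar Y_+-\bar Y_-)|$ is at least $(1-1/b)|\delta_j|\ge(1-2/M)|\delta_j|$ for $w_j$, and at least $|\delta_j|/2$ for $w_j^\circ$.

Next, $au\ge\min\{(1-2/M)\ell_j,\,Mh_j\}$, and likewise for $bu$. Both $1/\ell_j+1/\ell_{j+1}$ and $1/h_j$ are at most $\delta_j^2/S^2$. Therefore
\[
\frac1{au}+\frac1{bu}\le\Bigl(\frac1{1-2/M}+\frac2M\Bigr)\frac{\delta_j^2}{S^2}
\le\Bigl(1+\frac5M\Bigr)\frac{\delta_j^2}{S^2}.
\]
The first claim follows from $(1-2/M)(1+5/M)^{-1/2}\ge1-5/M$. For the second, $\delta_j^2u\ge S^2/(2M)$ gives
\[
|\bE D_d(w_j^\circ)|\ge\tfrac12|\delta_j|\sqrt{ud/q}\ge S\sqrt{d/(8Mq)},
\]
and $(8M)^{-1/2}\ge2/M$ for $M\ge32$.
\end{proof}

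Significance is a property of the data, whether or not the algorithm examines the window. Let $F$ be the number of significant windows with no change-point inside the core. Let $F'$ be the number of targets for which $w_j$ is not significant.

\begin{lemma}\label{lem:verify}
Under \eqref{cond}, $\bE(F+F')\le\alpha/4$.
\end{lemma}

\begin{proof}
Put $p(u)=2\exp\{-y(u)^2/(2M^2)\}$. By the second test in \eqref{signif}, a window of scale $u$ is counted in $F$ with probability at most $p(u)$. By Lemma~\ref{lem:window}, $w_j$ is counted in $F'$ with probability at most $p(u_j)$. The $w_j$ are distinct, and none of them can be counted in $F$.

If $d(u)<q$, then $y(u)^2\ge M^4\log\{en/(\alpha u)\}$, so $p(u)\le2e^{-M^2/2}\alpha(u/n)^2$. These scales contribute at most
\[
\sum_u 4M^4\frac nu\cdot2e^{-M^2/2}\alpha\Bigl(\frac un\Bigr)^2\le16M^4e^{-M^2/2}\alpha\le\alpha/12 .
\]

At the other scales $y(u)=S_0$. There are at most $16M^5n/L$ windows in all. A null window passes the first test in \eqref{signif} with probability at most $2\exp\{-(1-12/M)S^2/2\}$. We may assume that $(1-12/M)(2+\eta)\ge2$. By \eqref{cond}, null windows then contribute at most
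\[
32M^5\{\alpha/(J+1)\}^{C_\eta/4}.
\]
There are at most $32M^6KJ$ nonnull windows, and they include the $w_j$. Condition \eqref{cond} gives $K\le S^2$, so that $K\exp\{-S_0^2/(4M^2)\}\le CM^2$. Nonnull windows therefore contribute at most
\[
64M^6KJe^{-S_0^2/(2M^2)}\le CM^8J\{\alpha/(J+1)\}^{C_\eta/(8M^2)}.
\]
Since $\alpha/(J+1)\le1/2$, each of the last two bounds is at most $\alpha/12$ when $C_\eta$ is large.
\end{proof}

\begin{lemma}\label{lem:rank}
A sweep keeps at most $J+F$ cores. Suppose that $F=F'=0$ and that the sweep does not discard $w_j$. Then $\tau_j$ is the only change-point inside some kept core of scale at most $u_j$.
\end{lemma}

\begin{proof}
The kept cores are disjoint, so at most $J$ of them have a change-point inside. At most $F$ do not. For the second claim, the core of $w_j$ is kept or meets a kept core of scale at most $u_j$. In either case we obtain a kept core that lies within distance $8u_j<h_j$ of $\tau_j$. It has a change-point inside because $F=0$. By \eqref{hj}, this can only be $\tau_j$.
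\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $J_0$ be the number of targets. For a fixed guess $m$, let $X_m$ be the number of the $w_j$ that the sweep would discard. At screening step $r$, Lemma~\ref{lem:window} shows that the mean of the statistic of $w_j$ is at least $2^{r/2}(\lambda+s)$ in absolute value. Hence
\[
\bE X_m\le J_0\sum_{r\ge0}e^{-2^rs^2/2}\le2J_0e^{-s^2/2}=\frac{J_0\alpha}{16m}.
\]
If $J_0=0$, the claim holds on $\{F=0\}$. Otherwise Markov's inequality gives $\bP(X_1>J_0/2)\le\alpha/8$. The probability that $X_m\ge1$ for some power of two $m\ge J_0$ is also at most $\alpha/8$. By Lemma~\ref{lem:verify}, $\bP(F+F'\ge1)\le\alpha/4$.

Exclude these three events. Lemma~\ref{lem:rank} gives $N_1\ge J_0/2$, so the second sweep uses a guess $m\ge J_0$ and discards no $w_j$. Applying Lemma~\ref{lem:rank} again proves (a). The center of the core that has $\tau_j$ inside is at distance less than $2h_j/M\le\eta h_j/2$ from $\tau_j$.

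(b) The number of entries read in a cell is the largest depth requested of it. We separate three kinds of request.

\emph{Requests of depth at most $d_0$.} Since $d_0$ is nondecreasing in $m$, it suffices to consider the second sweep. These requests involve at most $nd_0/q\le n(\lambda+s)^2/S_0^2+n/q$ entries. Lemma~\ref{lem:rank} gives $m\le1+4(J+F)$, so $\bE m\le4(J+1)$. By Jensen's inequality, $\bE s^2\le2\log\{128(J+1)/\alpha\}$. Minkowski's inequality then gives
\[
\{\bE(\lambda+s)^2\}^{1/2}\le(1+1/M)\sqrt\Lambda+2M .
\]
The expected contribution is therefore at most
\begin{equation}\label{part1}
(1+C/M)\frac{n\Lambda}{S^2}+CM^3\frac n{S^2}+2M\frac nL .
\end{equation}

\emph{Deeper requests by null windows.} Fix $m$. Such a request follows a successful screening step $r$ and has depth at most $2^{r+1}d_0$. A null window passes step $r$ with probability at most $2e^{-2^r\lambda^2/2}$. Each cell lies in at most $32M^6K$ supports. So the expected number of entries requested is at most
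\[
\frac nq\,32M^6K\sum_{r\ge0}2^{r+2}d_0e^{-2^r\lambda^2/2}
\le CM^6Ke^{-\lambda^2/2}\Bigl\{\frac nq+\frac{n(\log K+M^2+s^2)}{S^2}\Bigr\}.
\]
By the choice of $\lambda$, we have $Ke^{-\lambda^2/2}\le e^{-M^2/2}e^{-s^2/(2M^2)}$.

The second guess is random, so we sum this bound over all $m=2^i$. For this guess $s^2\ge i$, whence $\sum_i(1+s^2)e^{-s^2/(2M^2)}\le CM^4$. Also $1+\log K\le\Lambda$. The total for both sweeps is thus at most
\begin{equation}\label{part2}
CM^{12}e^{-M^2/2}\Bigl(\frac nq+\frac{n\Lambda}{S^2}\Bigr).
\end{equation}

\emph{Deeper requests by nonnull windows.} Such a request has depth at most $d(u)$, and it occurs only if $d(u)>1$. In that case $d(u)/q\le CM^4S^{-2}\log\{en/(\alpha u)\}$. The nonnull supports of scale $u$ cover at most $8M^2uJ$ positions. Put $u_*=\gamma n/(J+1)=\min\{H,n/(J+1)\}$. Since the scales are geometrically spaced, those with $u\le u_*$ contribute at most
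\[
CM^6S^{-2}Ju_*\log\{en/(\alpha u_*)\}.
\]
Scales $u>u_*$ exist only when $\gamma=1$. Requests to one cell are nested, so all these scales together involve at most $CM^4S^{-2}n\log\{en/(\alpha u_*)\}$ entries. As $\gamma\log(e/\gamma)\le1$, the two contributions add up to at most
\begin{equation}\label{part3}
CM^6\frac n{S^2}\Bigl(1+\gamma\log\frac{J+1}\alpha\Bigr).
\end{equation}
Adding \eqref{part1}, \eqref{part2} and \eqref{part3} proves (b). Part (c) was shown in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Each reported core costs at most $8H/M\le H$ further reads. The expected number of cores is at most $J+1$, by Lemmas~\ref{lem:verify} and~\ref{lem:rank}.

For the tail bound we may assume that $\delta=\delta_j>0$ and $z\ge64$. Put $r=z/\delta^2$. On $\Omega$, the flanks of the core that has $\tau_j$ inside lie in the two segments adjacent to $\tau_j$. An error of at least $r$ requires $4u\ge r$.

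At each scale, at most four cores have $\tau_j$ inside. The probability that one of their flanks, at some scale $u\ge r/4$, has a noise average above $\delta/4$ in absolute value is at most
\[
\sum_{u\ge r/4}16e^{-u\delta^2/16}\le Ce^{-z/64}.
\]
Off this event $\hat\mu_+>\hat\mu_-$, and $(\hat\mu_++\hat\mu_-)/2$ is within $\delta/4$ of the midpoint of the two true levels. Comparing the criterion at $\tilde\tau_j$ and at $\tau_j$, we see that $\tilde\tau_j=\tau_j+l$ with $l\ge r$ forces $\sum_{i=1}^l\varepsilon_{\tau_j+i}\le-l\delta/4$. Apply the maximal inequality to the supermartingale
\[
\exp\Bigl\{-\frac\delta4\sum_{i=1}^l\varepsilon_{\tau_j+i}-\frac{l\delta^2}{32}\Bigr\}.
\]
It shows that this happens for some $l\ge r$ with probability at most $e^{-z/32}$. Errors to the left are handled in the same way.
\end{proof}

\section{Proofs of the lower bounds}

Let $\Phi$ be the standard normal distribution function. We need a quantitative form of a familiar truncation argument; compare D\"umbgen and Spokoiny (2001).

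\begin{lemma}\label{lem:mix}
Let $Z_1,\dots,Z_\kappa$ be independent $N(0,1)$ variables, let $z,b\ge0$, and put $v=z+b$. Then
\[
\bP\Bigl(\frac1\kappa\sum_{k=1}^\kappa e^{vZ_k-v^2/2}<\tfrac12\Phi(-b)\Bigr)\le\frac{C(1+b)e^{z^2/2}}\kappa .
\]
\end{lemma}

\begin{proof}
Let $T_k=e^{vZ_k-v^2/2}\mathbf 1\{Z_k\le z\}$. Then $0\le T_k\le e^{z^2/2-b^2/2}$, and $\bE T_k=\Phi(-b)\ge e^{-b^2/2}/\{C(1+b)\}$. By Chebyshev's inequality, the probability in question is at most
\[
\frac{4\bE T_1^2}{\kappa(\bE T_1)^2}\le\frac{4e^{z^2/2-b^2/2}}{\kappa\,\bE T_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix an $\alpha$-correct algorithm and write $N=n/L$. All the $o(1)$ terms below are uniform over algorithms.

For $2\le i\le\lfloor N\rfloor-1$, a sufficiently high bump on $I=((i-1)L,iL]$ belongs to $\cM$. The event that $\hat J=0$ and no entry of $I$ is read has the same probability under this bump as under $\mu=0$. That probability is at most $\alpha$. So under $\mu=0$ some entry of $I$ is read with probability at least $1-2\alpha$. Summing over $i$ gives $Q^*\ge(1-o(1))N$.

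We turn to the main bound. The plan is to find a signal for which almost every position lies in some densely read interval.

\medskip
\emph{Step 1: parameters.} Fix $\eta\in(0,1/2)$ and put
\[
m=\bigl\lfloor\tfrac12\min(J,N/\log N)\bigr\rfloor,\qquad
\xi=\sqrt{2\log K},\qquad \zeta=\sqrt{2\log(m/\alpha)} .
\]
By \eqref{regime}, $m\ge1$ for large $n$, $\zeta\to\infty$, and $(\xi+\zeta)^2\sim\Lambda$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

In Case I, $\xi<\eta\zeta$. We then take $v=(1-\eta)\zeta$, $R=2$ and $\kappa=1$.

In Case II, $\xi\ge\eta\zeta$, so that $K\to\infty$. We take $v=(1-\eta)(\xi+\zeta)$ and $R=\lceil(\log K)^3\rceil$. Let $\kappa$ be the largest integer with $R^{\kappa-1}\le\min(H/L,\sqrt N)$. This minimum is at least $\sqrt{H/L}$. Hence
\begin{equation}\label{caseII}
\frac K{C\log\log K}\le\kappa\le K,\qquad v^2=O(\log K),\qquad m\le K^{1/\eta^2}\le(1+\log_2N)^{1/\eta^2}.
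\end{equation}

In both cases $v\ge(1-2\eta)(\xi+\zeta)$. Put $L_k=LR^{k-1}$ for $1\le k\le\kappa$, and $W=L_\kappa$. In both cases $W\le H$ and $mW/n\to0$.

\medskip
\emph{Step 2: a background against which an extra bump is rarely missed.} Let $n'=W\lfloor n/W\rfloor$. Partition $(0,n']$ into consecutive intervals of length $L_k$, called the intervals of level $k$. Those of level $\kappa$ are called blocks. A position $i\le n'$ lies in a chain $I_1(i)\subset\dots\subset I_\kappa(i)$. A \emph{bump} on an interval of level $k$ has height $\theta_k>0$, where
\[
\theta_k^2L_k=(1+\eta)S^2 .
\]

Call a tuple of intervals \emph{spaced} if their blocks are separated from one another, and from both ends of $(0,n']$, by at least $\lceil1/\eta\rceil$ whole blocks. We identify a tuple with the sum of its bumps. A spaced tuple of at most $m$ intervals belongs to $\cM$. Indeed, it has at most $J$ change-points, and $\theta_k^2H\ge S^2$. Its zero segments have length at least $W/\eta$, so every energy is at least $\theta_k^2L_k/(1+\eta)=S^2$.

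Let $A(\omega)$ be the event that the output has sure coverage for the tuple $\omega$. Let $\omega'$ be a spaced $m$-tuple, and let $\omega'_{-l}$ be the tuple with its $l$th interval removed. An output with sure coverage puts each estimate within $W/2$ of the corresponding bump. So the events $A(\omega'_{-l})$ are pairwise disjoint. Each of them gives the wrong count for $\omega'$. Hence
\[
\sum_{l=1}^m\bP_{\omega'}\{A(\omega'_{-l})\}\le\alpha .
\]
A comparison with signals that differ in one component is also used for sparse vectors by Castro (2014).

Let $\nu$ be the law of $I_k(i)$ when $i\le n'$ and $k\le\kappa$ are independent and uniform. Let $V_m$ be the set of spaced $m$-tuples. Integrating the last display over $V_m$ and using symmetry,
\[
\int_{V_m}\bP_{(\omega,I)}\{A(\omega)\}\,\nu^{m-1}(d\omega)\,\nu(dI)
\le\frac\alpha m\,\nu^m(V_m)\le\frac\alpha m\,\nu^{m-1}(V_{m-1}).
\]
For large $n$ we have $\nu^{m-1}(V_{m-1})>0$. So for some $\omega\in V_{m-1}$ the integral over $I$ is at most $\alpha/m$. If $m=1$, then $\omega$ is the zero signal.

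Fix this $\omega$ and write $A=A(\omega)$. Let $\cG$ be the union of the blocks that can be appended to $\omega$ to give a spaced tuple. Since $mW/n\to0$, we have $|\cG|=(1-o(1))n$. The choice of $\omega$ gives
\begin{equation}\label{beta}
\sum_{i\in\cG}\beta(i)\le\frac{n\alpha}m=ne^{-\zeta^2/2},
\qquad\text{where}\quad
\beta(i)=\frac1\kappa\sum_{k=1}^\kappa\bP_{(\omega,I_k(i))}(A).
\end{equation}

\medskip
\emph{Step 3: one chain of intervals.} Put $t_k=v^2/\theta_k^2$. Call an interval of level $k$ \emph{heavy} if the algorithm reads more than $t_k$ of its entries. Let $G_i$ be the event that none of $I_1(i),\dots,I_\kappa(i)$ is heavy. With $p=e^{-(1-\eta)\zeta^2/2}$, we claim that
\begin{equation}\label{chain}
\bP_\omega(A\cap G_i)\le\beta(i)/p+o(1)\qquad\text{uniformly in }i\in\cG .
\end{equation}

Fix $i$, and write $I_k=I_k(i)$, $I_0=\emptyset$, $\bP_0=\bP_\omega$ and $\bP_k=\bP_{(\omega,I_k)}$. Under $\bP_k$ the mean is constant on each shell $I_l\setminus I_{l-1}$. It equals $\theta_k$ if $l\le k$, and zero otherwise. We may assume that no entry is read twice. The law of the run is then unchanged if successive reads in shell $l$ are answered by successive unit increments of a Brownian motion $B_l$ with this drift. The $B_l$ are taken independent.

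The event $G_i$ fails as soon as more than $t_l$ entries of shell $l$ are requested. So $A\cap G_i$ is determined by the paths of the $B_l$ on $[0,t_l]$, the data outside $I_\kappa$, and the randomization. On the $\sigma$-field that these generate,
\[
\frac{d\bP_k}{d\bP_0}
=\exp\Bigl\{\theta_k\sum_{l\le k}B_l(t_l)-\frac{\theta_k^2}2\sum_{l\le k}t_l\Bigr\}
=e^{vZ_k-v^2/2}\;e^{U_k-\operatorname{Var}(U_k)/2},
\]
where $Z_k=B_k(t_k)/\sqrt{t_k}$ and $U_k=\theta_k\sum_{l<k}B_l(t_l)$. This expression does not involve the algorithm. Under $\bP_0$ the $Z_k$ are independent standard normal variables, and $U_k$ is centered normal with variance $v^2\sum_{l<k}R^{l-k}\le v^2/(R-1)$.

Let $\Gamma=\kappa^{-1}\sum_kd\bP_k/d\bP_0$. We show that $\bP_0(\Gamma<p)\to0$.

In Case I, $\log\Gamma=(1-\eta)\zeta Z_1-(1-\eta)^2\zeta^2/2$. The assertion follows from $\zeta\to\infty$.

In Case II, \eqref{caseII} gives $\operatorname{Var}(U_k)=O\{(\log K)^{-2}\}$ and $\kappa\le K$. By a union bound, all the factors $e^{U_k-\operatorname{Var}(U_k)/2}$ exceed $1/2$ with probability tending to one. Apply Lemma~\ref{lem:mix} with $z=(1-\eta)\xi$ and $b=(1-\eta)\zeta$. Its bound is at most $C(1+\xi/\eta)K^{(1-\eta)^2}/\kappa$, which tends to zero by \eqref{caseII}. So $\Gamma\ge\frac14\Phi\{-(1-\eta)\zeta\}$ with probability tending to one. For large $\zeta$ this is at least $p$.

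In both cases
\[
\beta(i)\ge\bE_0(\Gamma\,\mathbf 1_{A\cap G_i})\ge p\,\{\bP_0(A\cap G_i)-\bP_0(\Gamma<p)\},
\]
which proves \eqref{chain}.

\medskip
\emph{Step 4: covering.} We have $\bP_\omega(A)\ge1-\alpha$. By \eqref{beta} and \eqref{chain},
\[
\sum_{i\in\cG}\bP_\omega(G_i^c)\ge|\cG|\,(1-\alpha-o(1))-ne^{-\eta\zeta^2/2}=(1-o(1))n .
\]
Thus the heavy intervals cover $(1-o(1))n$ positions in expectation. Any two of our intervals are nested or disjoint. So the maximal heavy intervals are disjoint and cover the same positions. In each of them the fraction read exceeds $t_k/L_k=v^2/\{(1+\eta)S^2\}$, whatever its level $k$. Therefore
\[
\bE_\omega Q\ge(1-o(1))\frac{nv^2}{(1+\eta)S^2}
\ge(1-o(1))\frac{(1-2\eta)^2}{1+\eta}\cdot\frac{n\Lambda}{S^2}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix $\eta\in(0,1/2)$ and let $N=n/L$. Consider the intervals $((i-1)L,iL]$ in $(0,n]$, omitting the first and the last $\lceil1/\eta\rceil$ of them. There are $N'\sim N$ such intervals. A bump of height $\theta=\{(1+\eta)S^2/L\}^{1/2}$ on any one of them belongs to $\cM$. Put $v=(1-\eta)\sqrt{2\log N}$, and suppose that $Q_0\le(1-\eta)N'v^2/\theta^2$ along a subsequence.

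Condition on the set $\cD$ of positions read. At least $\kappa=\lceil\eta N'\rceil$ of the intervals contain at most $v^2/\theta^2$ points of $\cD$. Choose $\kappa$ of them. As in Step 3, represent their entries by independent Brownian motions on $[0,v^2/\theta^2]$. The likelihood ratios of their bumps against $\mu=0$ are then $e^{vZ_k-v^2/2}$, with $Z_k$ independent and standard normal under $\mu=0$.

Lemma~\ref{lem:mix} with $z=v$ and $b=0$ shows that the average of these ratios is at least $1/4$, except with probability $CN^{(1-\eta)^2}/\kappa=o(1)$. Hence
\[
\bP_{\mu=0}(\hat J=0\mid\cD)\le o(1)+\frac4\kappa\sum_I\bP_I(\hat J=0\mid\cD),
\]
where the sum may be taken over all $N'$ intervals. The law of $\cD$ does not depend on $\mu$. Taking expectations gives $1-\alpha\le o(1)+4\alpha/\eta$, which contradicts $\alpha\to0$. So for large $n$,
\[
Q_0>(1-o(1))\frac{(1-\eta)^3}{1+\eta}\cdot\frac{2n\log N}{S^2}.
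\]
Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $Q^*=o(n)$, Theorem~\ref{thm:lower}(a) gives $L\to\infty$ and $\Lambda=o(S^2)$. This implies \eqref{sublinear}.

Conversely, assume \eqref{sublinear}. For every sufficiently small fixed $\eta$, the hypotheses of Theorem~\ref{thm:upper} hold for large $n$. We have $\Lambda\to\infty$ and $\log\{(J+1)/\alpha\}\le\Lambda$. So \eqref{upper} is $O(n/L+n\Lambda/S^2)$. This is $o(n)$, because $\log K\le\log\{1+\log_2(n/L)\}=o(S^2)$. Theorem~\ref{thm:lower}(a) gives the matching lower bound. The statement about running time follows from Theorem~\ref{thm:upper}(c), since each read takes at least one operation.

Under \eqref{extra}, the expression in braces in \eqref{upper} is $o(n\Lambda/S^2)$. Hence $\limsup Q^*S^2/(n\Lambda)\le1+\eta$ for all small $\eta$. Together with Theorem~\ref{thm:lower}(a), this proves the last assertion.
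\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} \textbf{51} 2402--2425.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. Ser. B} \textbf{81} 649--672.

Braun, J. V., Braun, R. K. and M\"uller, H.-G. (2000). Multiple changepoint fitting via quasilikelihood, with application to DNA sequence segmentation. \emph{Biometrika} \textbf{87} 301--314.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} \textbf{20} 2217--2246.

Castro, R. M. and T\'anczos, E. (2015). Adaptive sensing for estimation of structured sparse signals. \emph{IEEE Trans. Inform. Theory} \textbf{61} 2060--2080.

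Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} \textbf{23} 409--428.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} \textbf{29} 124--152.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} \textbf{35} 36--72.

Graf, M. and Thuot, V. (2026). The sample complexity of multiple change point identification under bandit feedback. arXiv:2605.13252.

Hao, N., Niu, Y. S. and Zhang, H. (2013). Multiple change-point detection via a screening and ranking algorithm. \emph{Statist. Sinica} \textbf{23} 1553--1572.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} \textbf{57} 6222--6235.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

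Kov\'acs, S., B\"uhlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: A general methodology for fast and optimal changepoint detection. \emph{Biometrika} \textbf{110} 249--256.

Kov\'acs, S., Li, H., Haubner, L., Munk, A. and B\"uhlmann, P. (2024). Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. \emph{J. Mach. Learn. Res.} \textbf{25}. arXiv:2010.10194.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. \emph{Ann. Statist.} \textbf{37} 1752--1791.

Lazzaro, J. and Pike-Burke, C. (2025). Fixed-confidence multiple change point identification under bandit feedback. In \emph{Proc. 42nd International Conference on Machine Learning}.

Lu, Z., Banerjee, M. and Michailidis, G. (2017). Intelligent sampling for multiple change-points in exceedingly long time series with rate guarantees. arXiv:1710.07420.

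Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} \textbf{60} 7862--7873.

Niu, Y. S. and Zhang, H. (2012). The screening and ranking algorithm to detect DNA copy number variations. \emph{Ann. Appl. Stat.} \textbf{6} 1306--1326.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} \textbf{17} 1240--1315.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} \textbf{51} 1586--1610.

\endgroup
\end{document}
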